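# Which norms let a margin survive random projection?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian projection to $O(\log m)$ dimensions keeps $m$ points separable when they have a constant Euclidean margin. Many classifiers measure margin in other norms. We determine, for every normed space, when a random linear map of any kind can preserve separability. The answer is governed by embeddings into $L_p$. For the $\ell_p$ margin $\gamma\le 1/2$, with $1<p<2$ and $m$ large, the optimal dimension is $\Theta(m^{1/p}/\gamma)$. The same exponent holds in every space whose embeddability threshold is $p$. In a space that embeds into no $L_p$ with $0<p\le2$, even $m-1$ dimensions are too few. We also characterise the spaces in which polylogarithmic dimension suffices. The upper bounds cover multiclass margins at no extra cost.

## 1. Introduction

A margin is always measured in some norm. Support vector machines use the Euclidean norm, Boosting uses the $\ell_\infty$ norm of the weak classifiers' outputs (Schapire et al., 1998), and the $p$-norm algorithms lie between the two (Gentile, 2003). The effect of the norm on sample complexity has been studied in general Banach spaces (Gurvits, 2001; Ashlagi et al., 2026).

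Its effect on random projection is much less understood. Building on Arriaga & Vempala (2006) and Balcan et al. (2006), Shi et al. (2012) showed that $O(\gamma^{-2}\log m)$ Gaussian projections preserve an error-free normalised margin $\gamma$ on $m$ points, and extended this to multiclass problems. Their analysis is Euclidean, as are the later refinements of Paul et al. (2012) and Kabán & Durrant (2017).

Our main contribution is to answer the question of Shi et al. for all norms and all distributions of linear maps. For an infinite-dimensional space $X$, let $p(X)$ be the supremum of the $r\le 2$ for which $X$ embeds linearly into $L_r$. At any fixed margin, the optimal dimension is as follows.

| Index | Optimal dimension | Examples |
|---|---|---|
| $p(X)<1$ | exactly $m$ | $\ell_p$ with $2<p\le\infty$, trace norm |
| $p(X)=1$ | between $m/2$ and $m$ | $\ell_1$ |
| $1<p(X)<2$ | $m^{1/p(X)+o(1)}$ | $\ell_p$ with $1<p<2$ |
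| $p(X)=2$ | at most $m^{1/2+o(1)}$ | $\ell_2$ |

Within the last class, the dimension is polylogarithmic exactly when $X$ embeds into $L_{2-\delta}$ with distortion polylogarithmic in $1/\delta$. The results also have a finite-dimensional form. For a $d$-dimensional norm at distance $D$ from Euclidean, and $m\ge D^4\ln d$, the optimal dimension is $D^2$ up to a factor $O(\log m)$.

Two earlier characterisations are close in spirit. Johnson & Naor (2010) proved that a space satisfying the linear Johnson–Lindenstrauss lemma is almost Euclidean. Andoni et al. (2018) proved that a norm has constant-size distance sketches exactly when it embeds into $L_r$ for $r<1$, and we follow them in using Nikishin's theorem to produce an embedding. Both works assume that distances can be recovered. Our lower bounds assume only that some hyperplane, chosen after seeing the projected data, separates them.

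## 2. Motivation and Definitions

Let $X\neq\{0\}$ be a real normed space with unit ball $B_X$. The letters $c,C$ denote positive absolute constants, and subscripts show any dependence on parameters.

**Definition 1 (Normalised margin)** *A dataset $\{(x_i,y_i)\}_{i=1}^m$ with $x_i\in X\setminus\{0\}$ and $y_i=\pm1$ has margin $\gamma\in(0,1)$ if some $u\in B_{X^*}$ satisfies $y_i\langle u,x_i\rangle\ge\gamma\|x_i\|$ for all $i$. A linear map $R:X\to\mathbb R^n$ separates the dataset if some $v\in\mathbb R^n$ satisfies $y_i\langle v,Rx_i\rangle>0$ for all $i$.*

Replacing $x_i$ by $y_ix_i$, we may take all labels positive. Separation then means $0\notin\operatorname{conv}\{Rx_i\}$.

Gaussian projection can fail badly outside Euclidean space. In $\ell_p^d$ with $p<2$, put $z=d^{-1/p}(1,\dots,1)$ and consider the points $z\pm e_i/2$ for $i\le m/2$. They have margin $1/3$. If $R$ is Gaussian with $n\le m/2$ rows, the convex hull of the $\pm Re_i/2$ contains a neighbourhood of the origin, while $Rz\to0$ in probability as $d\to\infty$. The probability of separation therefore tends to zero. We must let the distribution of $R$ depend on the norm.

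**Definition 2 (Projection dimension)** *For a finite-dimensional space $E$, let $N_E(m,\gamma)$ be the least $n$ for which some random linear map $R:E\to\mathbb R^n$ separates each fixed dataset of at most $m$ points and margin $\gamma$ with probability at least $1/2$. Let $N_X(m,\gamma)$ be the supremum of $N_E(m,\gamma)$ over finite-dimensional $E\subseteq X$.*

We always have $1\le N_X(m,\gamma)\le m$, since a Gaussian map into $\mathbb R^m$ is almost surely injective on the span of the data.

### 2.1. Embeddings and type

A linear map $T$ has distortion at most $D$ if, after rescaling, $\|x\|\le\|Tx\|\le D\|x\|$ for all $x$. Below, the $\sigma_i$ are independent uniform signs.

**Definition 3 (Distortion, index and type)** *For $0<r\le2$, let $D_r(X)$ be the supremum, over finite-dimensional $E\subseteq X$, of the infimal distortion of a linear map $E\to L_r$. Put*
$$p(X)=\sup\{r\in(0,2]:D_r(X)<\infty\},\qquad \sup\emptyset=0 .$$
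*The space $X$ has type $s\in[1,2]$ with constant $\tau\geq 1$ if $\mathbb E\|\sum_i\sigma_ix_i\|\le\tau(\sum_i\|x_i\|^s)^{1/s}$ for all finite families $(x_i)$.*

Every normed space has type 1 with constant 1. We use four known facts.

* **(F1)** If $E$ embeds into $F$ with distortion $D$, then $N_E(m,\gamma)\le N_F(m,\gamma/D)$. This follows by extending the separating functional with the Hahn–Banach theorem.
* **(F2)** $D_r(X)$ is non-decreasing in $r\in(0,2]$. For $r\ge1$, each finite-dimensional subspace of $L_r$ embeds into some $\ell_r^d$ with distortion arbitrarily close to 1 (see Wojtaszczyk, 1991).
* **(F3)** For $1<r\le2$, a $d$-dimensional subspace $E$ of $L_r$ has $D_2(E)\le d^{1/r-1/2}$ (Lewis, 1978).
* **(F4)** If $X$ is infinite-dimensional and $t$ is the supremum of its types, then every $\ell_t^d$ embeds into $X$ with distortion arbitrarily close to 1 (Maurey & Pisier, 1976).

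## 3. Margin Preservation in Normed Spaces

We start with $\ell_p$, where heavy tails repair the failure seen above. Fix $1<p<2$ and $q=p/(p-1)$. Let $\xi$ be symmetric $p$-stable, so that $\mathbb Ee^{it\xi}=e^{-|t|^p}$, and put $b_p=\mathbb E|\xi|=\frac2\pi\Gamma(1/q)>1$. The *stable projection* is the $n\times d$ matrix with entries $R_{kj}=\xi_{kj}/(nb_p)$, where the $\xi_{kj}$ are independent copies of $\xi$. It satisfies $\mathbb E\|Rx\|_1=\|x\|_p$.

Stable variables were used by Johnson & Schechtman (1982) to embed whole subspaces, and by Indyk (2006) to estimate norms through medians. We need a linear classifier, in fewer dimensions than the data span.

**Theorem 4 (Stable projections)** *Let $x_1,\dots,x_m$ be unit vectors in $\ell_p^d$, with $m\ge2$, and let $\gamma,\epsilon\in(0,1)$. Suppose that either*

*(a) $p\ge3/2$ and $n\ge C_\epsilon\,(1+(2-p)m)^{1/p}\,\gamma^{-2}\ln m$, or*

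*(b) $m\ge\gamma^{-2q}$ and $n\ge C_{p,\epsilon}\,m^{1/p}/\gamma$.*

*Then, with probability at least $1-\epsilon$, for every $u$ with $\|u\|_q\le1$ there is $v$ with $\|v\|_\infty\le1$ such that*
$$|\langle v,Rx_i\rangle-(1-\epsilon)\langle u,x_i\rangle|\le\epsilon\gamma\quad\text{for all }i.\tag{1}$$

**Proof of Theorem 4.** Put $\delta=2-p$. The Lévy measure of $\xi$ is $\nu(dy)=a|y|^{-1-p}dy$, where $\int(1-\cos y)\,\nu(dy)=1$. Since $1-\cos y\ge y^2/3$ on $[-1,1]$, we have $a\le3\delta/2$. Hence, for $A>0$,
$$\nu(|y|>A)\le3\delta A^{-p},\qquad\int_{|y|\le A}y^2\,\nu(dy)\le3A^\delta.\tag{2}$$
By Hölder's inequality with exponent $(1+p)/2$, there is $\beta>0$ such that any event of probability at most $\beta$ contributes at most $\epsilon b_p$ to $\mathbb E|\xi|$. For $p\in[3/2,2)$ the moment $\mathbb E|\xi|^{(1+p)/2}$ is uniformly bounded, so there $\beta$ depends only on $\epsilon$. Let $H\ge1$ satisfy $3\delta mH^{-p}\le\beta$.

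Put $M_j=\max_i|x_{ij}|$, so that $\sum_jM_j^p\le m$, and discard coordinates with $M_j=0$. Write $\xi_{kj}=\xi'_{kj}+\xi''_{kj}$, where $\xi''_{kj}$ is the independent compound Poisson part made of the jumps with $|y|>H/M_j$. Let $\chi_k$ indicate that row $k$ has no such jump. By (2), $\Pr(\chi_k=0)\le\beta$.

Define $f_k(x)=\chi_k|\langle\xi'_k,x\rangle|=\chi_k|\langle\xi_k,x\rangle|$. As $\langle\xi_k,x\rangle$ is distributed as $\|x\|_p\xi$,
$$\mathbb Ef_k(x)\ge(1-\epsilon)b_p\|x\|_p,\qquad\frac1n\sum_kf_k(x)\le b_p\|Rx\|_1.\tag{3}$$
Let $K=\operatorname{conv}\{\pm x_i\}$ and $Z=\sup_{x\in K}\frac1n\sum_k(\mathbb Ef_k(x)-f_k(x))\ge0$. Symmetrisation and contraction (Ledoux & Talagrand, 1991), with the symmetry of $\xi_k'$, give
$$\mathbb EZ\le\frac2n\,\mathbb E\max_i|S_i|,\qquad S_i=\sum_k\langle\xi'_k,x_i\rangle .$$
The jumps of $S_i$ have size at most $H$, and $x_{ij}^2M_j^{-\delta}\le|x_{ij}|^p$. For $t>0$, (2) therefore gives
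$$\ln\mathbb Ee^{\pm tS_i/H}=n\sum_j\int_{|y|\le H/M_j}\Big(\cosh\frac{tx_{ij}y}{H}-1\Big)\nu(dy)\le3nH^{-p}(\cosh t-1).$$
The exponential bound for a maximum of $2m$ variables yields
$$\mathbb EZ\le\frac{2H\ln(2m)}{nt}+6H^{1-p}\,\frac{\cosh t-1}{t}.\tag{4}$$

In case (a), take $H=(1+3\delta m/\beta)^{1/p}$ and $t=\epsilon^2\gamma/12$. The second term of (4) is at most $6t=\epsilon^2\gamma/2$. The first is at most $\epsilon^2\gamma/2$ by the condition on $n$.

In case (b), take $H=C_0m^{1/p}$ and $t=\ln(2m)/(2q)$. The second term is at most $6H^{1-p}e^t\le12C_0^{1-p}m^{-1/(2q)}\le12C_0^{1-p}\gamma$. This is at most $\epsilon^2\gamma/2$ for large $C_0=C_0(p,\epsilon)$. The first term equals $4qH/n$, which is at most $\epsilon^2\gamma/2$ by the condition on $n$.

In both cases Markov's inequality gives $Z\le\epsilon\gamma$ with probability at least $1-\epsilon$. By (3), $(1-\epsilon)\|x\|_p\le\|Rx\|_1+\epsilon\gamma$ then holds on $K$. The minimax theorem gives
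$$\min_{\|v\|_\infty\le1}\max_{x\in K}\big[(1-\epsilon)\langle u,x\rangle-\langle v,Rx\rangle\big]=\max_{x\in K}\big[(1-\epsilon)\langle u,x\rangle-\|Rx\|_1\big]\le\epsilon\gamma .$$
Since $K$ is symmetric, (1) follows. ∎

Note that (1) holds for all classifiers at once. Every binary labelling with margin $\gamma$ retains $y_i\langle v,Rx_i\rangle\ge(1-2\epsilon)\gamma$. Applying (1) to each class vector shows that a multiclass margin $\gamma$, in the sense of Shi et al. (2012), leaves a score gap of at least $(1-3\epsilon)\gamma$, whatever the number of classes. These margins are relative to the expected length $\mathbb E\|Rx_i\|_1=1$. Individual projected points can be much longer.

The dimension in (b) is optimal among all random linear maps.

**Theorem 5 (Lower bound in $\ell_p$)** *For $1<p<2$, $\gamma\in(0,1)$ and $m\ge m_0(p,\gamma)$,*
$$N_{\ell_p}(m,\gamma)\ge c_p(1-\gamma)\,m^{1/p}/\gamma .$$

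The proof is in Section 5. Our central result, proved in Section 4, is that an embedding into some $L_r$ lies behind every successful projection.

**Theorem 6 (Projection implies embedding)** *Let $X$ be any normed space and $n=N_X(m,\gamma)$.*

*(a) If $n<m$, then $D_{1/2}(X)\le Cm^4/(1-\gamma)$. Moreover, $D_r(X)<\infty$ whenever $X$ has type $s$ and $0<r<s$.*

*(b) If $\delta\in(0,1]$ and $n\le c(1-\gamma)\sqrt{\delta m}$, then $D_{2-\delta}(X)\le C\sqrt n/(1-\gamma)$.*

Part (a) requires saving only one dimension, for one sample size and one margin. We can now classify all infinite-dimensional spaces.

**Theorem 7 (Classification of norms)** *Let $X$ be infinite-dimensional, let $p=p(X)$, and fix $\gamma\in(0,1)$.*

*(a) If $p<1$, then $N_X(m,\gamma)=m$ for every $m$.*

*(b) If $p=1$, then $m/2\le N_X(m,\gamma)\le m$ for every $m$.*

*(c) If $1<p<2$, then $N_X(m,\gamma)=m^{1/p+o(1)}$ as $m\to\infty$.*

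*(d) If $p=2$, then $N_X(m,\gamma)\le m^{1/2+o(1)}$ as $m\to\infty$.*

**Proof of Theorem 7.** If $1<r<p$, then (F1), (F2) and Theorem 4(b) with $\epsilon=1/4$ give $N_X(m,\gamma)\le C_rD_r(X)m^{1/r}/\gamma$ for large $m$. Letting $r\uparrow p$ proves the upper bounds in (c) and (d).

If $N_X(m,\gamma)=m$ for all $m$, every lower bound holds. Otherwise Theorem 6(a) gives $p\ge t\ge1$, where $t$ is the supremum of the types of $X$. This proves (a). By (F1) and (F4), $N_X(m,\gamma)\ge N_{\ell_t}(m,(1+\gamma)/2)$.

If $1<t\le p<2$, Theorem 5 bounds this below by a constant multiple of $m^{1/t}\ge m^{1/p}$ for large $m$. If $t=1$, every labelling of $e_1,\dots,e_m\in\ell_1$ has any margin below 1. A fixed map into $\mathbb R^n$ separates at most $2\sum_{k<n}\binom{m-1}{k}$ labellings (Cover, 1965), which is fewer than half of them when $n<m/2$. Averaging over labellings gives $N_X(m,\gamma)\ge m/2$. This proves (b) and completes (c). ∎

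Khintchine's inequality gives $D_{1/2}(\ell_p^d)\ge c\,d^{1/2-1/p}$ for $2<p\le\infty$, so case (a) includes these norms and hence the Boosting margin. It also includes the trace norm, by the non-embeddability results of Pisier (1978) and Andoni et al. (2018).

The next theorem refines case (d) and also applies in finite dimensions.

**Theorem 8 (Dimension and distortion)** *For every normed space $X$, $m\ge2$, $\gamma\le1/2$ and $\delta\in(0,1]$,*
$$c\min\{D_{2-\delta}(X)^2,\sqrt{\delta m}\}\le N_X(m,\gamma)\le C\,D_{2-1/m}(X)^2\,\gamma^{-2}\ln m.\tag{5}$$
*In particular:*

*(a) For fixed $\gamma$, $N_X(m,\gamma)\le(\ln m)^{O(1)}$ as $m\to\infty$ if and only if $D_{2-\delta}(X)\le(\ln\frac1\delta)^{O(1)}$ as $\delta\to0$.*

*(b) If $\dim X=d\ge3$, $D=D_2(X)$ and $m\ge D^4\ln d$, then*
$$cD^2\le N_X(m,\gamma)\le CD^2\gamma^{-2}\ln m .$$

**Proof of Theorem 8.** The lower bound in (5) is Theorem 6(b). The upper bound follows from (F1), (F2) and Theorem 4(a) with $p=2-1/m$ and $\epsilon=1/4$.

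For (a), the upper bound gives one implication. The lower bound with $m=\lceil\delta^{-2}\rceil$ gives the other, because then $\sqrt{\delta m}\ge\delta^{-1/2}$.

For (b), take $\delta=1/\ln d$. By (F3), $D\le\sqrt e\,D_{2-\delta}(X)$, and by assumption $\sqrt{\delta m}\ge D^2$. Finally $D_{2-1/m}(X)\le D$ by (F2). ∎

The upper bound in (b) is also attained by choosing the best Euclidean structure on $X$ and applying the Gaussian projection of Shi et al. (2012). In this range of $m$, that procedure is thus optimal for every norm at fixed margin, up to a factor $O(\ln m)$.

**Error-allowed margin.** Balcan et al. (2006) allow a fraction $\rho$ of a distribution to be misclassified. At fixed Euclidean margin and confidence, they need $O(\ln\frac1\rho)$ dimensions. At fixed $\ell_p$ margin, with $1<p<2$ and success probability $1/2$, the answer is $\Theta(\rho^{-1/(p-1)})$.

To see this, take $\epsilon=1/4$ in Theorem 4(b) and $\rho=8n/m$. A sample of size $m$ is separated with probability at least $3/4$. By Lemma 13 below, with probability at least $0.7$ over $R$, some classifier has error below $\rho$. Conversely, the proof of Theorem 5 forces error at least $8n/m$ for some $n$ of order $m^{1/p}$. Eliminating $m$ gives the claim.

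## 4. From Projections to Embeddings

We prove Theorem 6 through an intermediate object. Throughout this section $E$ is finite-dimensional. A *Euclidean seminorm* is a function $x\mapsto\|Ax\|_2$ with $A$ linear.

**Definition 9 (Gauge)** *A $(\kappa,\eta)$-gauge on $E$, with $0<\kappa\le1$ and $\eta>0$, is a random Euclidean seminorm $h$ such that, for every $x\in E$,*
$$\Pr(h(x)>\|x\|)\le\eta,\qquad\Pr(h(x)\ge\kappa\|x\|)\ge1/4 .$$

Separability is unchanged by invertible linear maps of $\mathbb R^n$, so a separating projection comes with no scale. We supply one using a maximal determinant and the exchange argument of optimal design (Fedorov, 1972).

**Lemma 10 (Projections give gauges)**

*(a) If $N_E(m,\gamma)<m$, then $E$ has a $(c(1-\gamma)m^{-4},\,1/32)$-gauge.*

*(b) If $N_E(m,\gamma)\le n\le m/80$, then $E$ has a $\big(\frac{1-\gamma}{9\sqrt n},\,\frac{12n}m\big)$-gauge.*

**Proof of Lemma 10.** In (a) put $n=m-1$ and $M=200n$. In (b) put $M=\lfloor m/2\rfloor$. In both cases $\eta_0=2n/(M+1)\le1/20$. Let $R:E\to\mathbb R^n$ be as in Definition 2, padded with zeros if necessary. Put $b=(1-\gamma)/2$. Any set of points within distance $b$ of a unit vector $z$ has margin $(1-b)/(1+b)\ge\gamma$, as witnessed by a norming functional of $z$.

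*Step 1: construction.* Fix a probability measure $\mu$ on $B_E$. Let $W=(Y+U)/2$, where $Y\sim\mu$ and $U$ is independent and uniform on $B_E$. Draw independent copies $W_1,\dots,W_M$, independently of $R$. For an index set $I$ of size $2n$, put
$$Q_I=\sum_{j\in I}(RW_j)(RW_j)^\top,$$
viewed as an operator on the range of $R$. It is almost surely invertible, because $W$ has a density. Choose $I\subseteq\{1,\dots,M\}$ maximising $\det Q_I$, and set $g(x)=\|Q_I^{-1/2}Rx\|_2$. If $R=0$, set $g=0$.

*Step 2: upper tail.* Let $W_{M+1}$ be a further copy, and suppose $g(W_{M+1})>1$. Adding $RW_{M+1}$ to the chosen vectors multiplies the determinant by $1+g(W_{M+1})^2>2$. The leverage scores of these $2n+1$ vectors sum to at most $n$, so one score is below $1/2$. Deleting that vector multiplies the determinant by more than $1/2$.

Hence $M+1$ belongs to every maximising $2n$-subset of $\{1,\dots,M+1\}$. At most $2n$ indices have this property. By exchangeability, for an independent $W$,
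$$\Pr(g(W)>1)\le\eta_0.\tag{6}$$
Since $g(Y)\le\max\{g(Y+U),g(Y-U)\}$ and $U$ is symmetric, $\Pr(g(Y)>2)\le2\eta_0$.

Choose $\Lambda=\Lambda(E)$ so that every slab of width at most $4/\Lambda$ contains at most half the volume of $B_E$. If $\sup_{B_E}g>\Lambda$, then $g\ge|f|$ for a linear functional $f$ of norm greater than $\Lambda$, so $\Pr_U(g(Y+U)>2)\ge1/2$. By (6),
$$\Pr\big(\sup\nolimits_{B_E}g>\Lambda\big)\le2\eta_0.\tag{7}$$

*Step 3: lower bound.* Fix a unit vector $z$. We take separating vectors $v$ in the range of $R$, so that
$$\langle v,Rz\rangle\le g(z)\langle Q_Iv,v\rangle^{1/2}.\tag{8}$$

In case (b), use the dataset $\{z\pm bW_j\}_{j\le M}$. With probability at least $1/2$ it is separated by some $v$. Then
$$\langle v,Rz\rangle>b\max_j|\langle v,RW_j\rangle|\ge b\,(\langle Q_Iv,v\rangle/2n)^{1/2}.$$
By (8), $g(z)\ge b/\sqrt{2n}\ge3\kappa$ for $\kappa=(1-\gamma)/(9\sqrt n)$.

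In case (a), only $n+1$ points are available. Put $G_i=\sum_{j\le M}\zeta_{ij}W_j$ for $i\le n$, with independent standard normal $\zeta_{ij}$, and put $a=b/(10nM)$. Use the dataset
$$z+aG_1,\ \dots,\ z+aG_n,\ \ z-a\textstyle\sum_iG_i .$$
By Markov's inequality, $a\sum_i\|G_i\|\le b$ with probability at least $0.9$. This event is independent of $R$, so the dataset is separated by some $v$ with probability at least $0.45$.

Write $t_0=\langle v,Rz\rangle$ and $t_i=a\langle v,RG_i\rangle$. Separation means $t_i>-t_0$ for all $i\ge 1$ and $\sum_{i\ge1}t_i<t_0$. It follows that $t_0>0$ and $|t_i|\le nt_0$.

Given $R$ and the $W_j$, the vectors $RG_i$ are independent Gaussians with covariance $\sum_j(RW_j)(RW_j)^\top\succeq Q_I$, in dimension at most $n$. A standard Gaussian $n\times n$ matrix has least singular value at least $c/\sqrt n$ with probability at least $0.9$ (Edelman, 1988), and deleting columns does not decrease that value. With probability at least $0.35$ we therefore have
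$$\frac{c^2a^2}{n}\langle Q_Iv,v\rangle\le\sum_{i\ge1}t_i^2\le n^3t_0^2 .$$
By (8), $g(z)\ge ca/n^2\ge3\kappa$ for some $\kappa$ of order $(1-\gamma)m^{-4}$.

*Step 4: removing $\mu$.* Replace $g$ by zero on the event in (7). In both cases we obtain a random Euclidean seminorm with
$$g\le\Lambda\|\cdot\|,\qquad\Pr(g(z)\ge3\kappa)\ge1/4\ \text{ for every unit }z,\tag{9}$$
and with $\int\Pr(g(x)>2)\,\mu(dx)\le2\eta_0$.

Condition (9) does not involve $\mu$ and is preserved by mixing distributions. Let $F$ be a finite $(1/\Lambda)$-net of $B_E$. The minimax theorem, applied to the measures $\mu$ on $F$, gives one $g$ satisfying (9) with $\Pr(g(x)>2)\le3\eta_0$ for all $x\in F$. Then $\Pr(g(x)>3)\le3\eta_0$ for all $x\in B_E$. Take $h=g/3$. Finally, $3\eta_0\le1/32$ in (a), and $3\eta_0\le12n/m$ in (b). ∎

A gauge with small $\eta$ gives an approximate parallelogram law, which forces type close to 2.

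**Lemma 11 (Gauges give type)** *If $E$ has a $(\kappa,\eta)$-gauge and $\theta=24\eta/\kappa^2\le1/2$, then $E$ has type $s=2-2\theta$ with constant $3/\kappa$.*

**Proof of Lemma 11.** Put $\psi(x)=\mathbb E\min\{h(x)^2,\|x\|^2\}$. Then $\kappa^2\|x\|^2/4\le\psi(x)\le\|x\|^2$.

Fix $x,y$. On the event that $h(x)\le\|x\|$ and $h(y)\le\|y\|$, apply the parallelogram law to $h$. The complement has probability at most $2\eta$, and there we use $\|x\pm y\|^2\le2\|x\|^2+2\|y\|^2$. This gives
$$\frac{\psi(x+y)+\psi(x-y)}2\le\Big(1+\frac{16\eta}{\kappa^2}\Big)(\psi(x)+\psi(y))\le2^\theta(\psi(x)+\psi(y)).\tag{10}$$

Let the $x_i$ be nonzero with $\sum_i\|x_i\|^s=1$. By Kraft's inequality they can be placed at the leaves of a binary tree, with $x_i$ at depth at most $1+s\log_2(1/\|x_i\|)$. At each branching, apply (10) to the independent symmetric sums over the two subtrees. We obtain
$$\mathbb E\,\psi\Big(\sum_i\sigma_ix_i\Big)\le2^\theta\sum_i\|x_i\|^{2-\theta s}\le2,$$
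because $2-\theta s\ge s$. Hence $\mathbb E\|\sum_i\sigma_ix_i\|^2\le8/\kappa^2$. ∎

The last step is the exhaustion argument of Nikishin (1972) and Maurey (1974). We include it because we need the factor $\eta$ in the conclusion.

**Lemma 12 (Gauges give embeddings)** *Suppose $E$ has a $(\kappa,\eta)$-gauge with $\eta\le1/32$, and has type $s$ with constant $\tau$. Then, for $0<r<s$,*
$$D_r(E)^r\le\frac8{\kappa^r}\Big(1+5\eta(4\tau)^r\frac s{s-r}\Big).$$

**Proof of Lemma 12.** Call an event $A$ *bad* if, for some $x\in B_E$, we have $h(x)>4\tau$ on $A$ and $\Pr(A)>5\eta\|x\|^s$. A bad event has probability in $(0,\eta]$. Take a maximal family of disjoint bad events $A_i$, with witnesses $x_i$. This family is countable.

Suppose its union has probability above $4\eta$. Then some finite subfamily has total probability in $(4\eta,5\eta]$, and for this subfamily $\sum\|x_i\|^s<1$. The corresponding sum $V=\sum\sigma_ix_i$ satisfies $\Pr_\sigma(\|V\|\le4\tau)\ge3/4$. On each $A_i$ in the subfamily, convexity and symmetry give $\Pr_\sigma(h(V)\ge h(x_i))\ge1/2$. Therefore $\Pr(h(V)>\|V\|)>4\eta/4=\eta$. This contradicts Definition 9, as $V$ is independent of $h$.

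The complement $\Omega$ of the union thus has probability at least $1-4\eta$ and contains no bad event. For a unit vector $z$ and $t\ge4\tau$, taking $x=4\tau z/t$ gives
$$\Pr(\Omega\cap\{h(z)>t\})\le5\eta(4\tau/t)^s .$$
For $1\le t\le4\tau$ this probability is at most $\eta$. Integrating, and using the lower bound in Definition 9,
$$\frac{\kappa^r}8\le\mathbb E\,\mathbf 1_\Omega h(z)^r\le1+5\eta(4\tau)^r\frac s{s-r}.$$
Write $h(x)=\|Tx\|_2$, and let $\zeta$ be an independent standard Gaussian vector. The map $x\mapsto\mathbf 1_\Omega\langle\zeta,Tx\rangle$ is linear. Its $L_r$ norm is a fixed multiple of $(\mathbb E\mathbf 1_\Omega h(x)^r)^{1/r}$, which proves the lemma. ∎

**Proof of Theorem 6.** Fix a finite-dimensional $E\subseteq X$. For (a), combine Lemma 10(a) with Lemma 12. The resulting bound does not depend on $E$. The choice $s=\tau=1$, $r=1/2$ gives the explicit estimate.

For (b), put $\kappa=(1-\gamma)/(9\sqrt n)$ and $\eta=12n/m$. We have $n\le n^2\le c^2(1-\gamma)^2\delta m$. For small $c$, this ensures $n\le m/80$, $\eta\le1/32$ and $\theta=24\eta/\kappa^2\le\delta/4$. By Lemmas 10(b) and 11, $E$ has type $s=2-2\theta\ge2-\delta/2$ with $\tau=3/\kappa$. For $r=2-\delta\ge1$,
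$$5\eta(4\tau)^r\frac s{s-r}\le\frac{2880\,\eta}{\kappa^2\delta}=\frac{120\,\theta}\delta\le30 .$$
Lemma 12 gives $D_{2-\delta}(E)\le248/\kappa$. ∎

## 5. The Lower Bound in $\ell_p$

We first relate the error on a distribution to the separability of a sample. The lemma is a variant of a bound of Hayakawa et al. (2023). We prove it by the usual leave-one-out argument for support vectors.

**Lemma 13 (Error and separability)** *Let $Y_1,Y_2,\dots$ be i.i.d. in $\mathbb R^n$, with $\Pr(\langle v,Y_1\rangle\le0)\ge\rho>0$ for every $v$. Then*
$$\Pr(0\notin\operatorname{conv}\{Y_1,\dots,Y_m\})\le e^{n-\rho m/2}.$$

**Proof of Lemma 13.** Let $v_k$ be the point of $\operatorname{conv}\{Y_1,\dots,Y_k\}$ nearest to the origin, and let $P_k=\Pr(v_k\ne0)$. A nonzero $v_k$ lies in a supporting hyperplane, so it is a convex combination of at most $n$ of the points. Deleting any other point leaves it unchanged. By exchangeability, for $k>n$,
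$$\Pr(v_k=v_{k-1}\ne0)\ge(1-n/k)P_k .$$
On this event $\langle v_{k-1},Y_k\rangle>0$, so its probability is at most $(1-\rho)P_{k-1}$. For $k\ge2n/\rho$ we get $P_k\le(1-\rho/2)P_{k-1}$. Iterating proves the lemma. ∎

**Proof of Theorem 5.** Put $a=2\gamma/(1-\gamma)$, $n=\lfloor c_pm^{1/p}/a\rfloor$ and $\rho=8n/m$, where $c_p$ is small and $m$ is large. We show that $n$ dimensions do not suffice. The data will be a flat signal plus sparse noise at every dyadic scale.

*The data.* Let $A$ and $B$ be the least integers with $2^{A(2/p-1)}\ge m$ and $2^B\ge n\ln^3m$. Both are $O_p(\ln m)$. Put $d=2^Am$. For $-A\le l\le B$, put $s_l=2^{A+l}$, and let $\pi_l$ be probabilities proportional to $(1+|l|)^{-2}$. For large $m$,
$$\pi_l\ge\frac1{4(1+|l|)^2}\ge8\rho,\qquad(s_B/d)^{1/q}\le\gamma .$$
To draw a unit vector $w\in\ell_p^d$, choose $l\sim\pi$ and a uniform support of size $s_l$, and fill the support with independent random signs times $s_l^{-1/p}$.

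For $\sigma\in\{\pm1\}^d$, let $\mathcal D_\sigma$ be the law of $ad^{-1/p}\sigma+w$. The unit functional $u=d^{-1/q}\sigma$ satisfies $|\langle u,w\rangle|\le(s_B/d)^{1/q}\le\gamma$. Every sample from $\mathcal D_\sigma$ therefore has margin $(a-\gamma)/(a+1)=\gamma$.

*Classifiers that tolerate the noise.* Suppose $\phi\in\mathbb R^d$ satisfies
$$\Pr(\langle\phi,w\rangle\le-1)<\rho,\tag{11}$$
and let $k_l$ count the coordinates with $|\phi_j|\ge s_l^{1/p}$. At scale $l$, the support of $w$ meets these coordinates with probability at least $\frac12\min\{1,s_lk_l/d\}$. When it does, $\langle\phi,w\rangle\le-1$ with probability at least $1/4$. So $\pi_l\min\{1,s_lk_l/d\}<8\rho\le\pi_l$, which gives
$$k_l<256\,n\,2^{-l}(1+|l|)^2 .$$
In particular $k_B=0$ for large $m$.

Write $\phi=\phi'+\phi''$, where $\phi'$ keeps the coordinates with $|\phi_j|\ge s_0^{1/p}$. Since $1<p<2$ and $d=ms_0\le s_0^{2/p}$,
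$$\|\phi'\|_1\le\sum_{l=0}^{B-1}k_ls_{l+1}^{1/p}\le C_p\,n\,s_0^{1/p},\qquad\|\phi''\|_2^2\le d+\sum_{l=-A}^{-1}k_ls_{l+1}^{2/p}\le C_p^2\,n\,s_0^{2/p}.$$
Thus (11) implies $\phi\in C_ps_0^{1/p}K$, where $K=nB_{\ell_1^d}+\sqrt nB_{\ell_2^d}$.

*Such classifiers miss the signal.* Fix a linear map $R:\mathbb R^d\to\mathbb R^n$, with row space $V$, and draw $\sigma$ uniformly. For fixed $\phi\in K$, Hoeffding's inequality gives $\Pr(\langle\phi,\sigma\rangle>5n)\le e^{-8n}$. The body $K\cap V$ has a $\frac12$-net of size at most $5^n$ in the norm it induces. With probability at least $1-5^ne^{-8n}\ge0.9$, therefore,
$$\sup_{\phi\in K\cap V}\langle\phi,\sigma\rangle\le10n.\tag{12}$$

Assume (12), and suppose some $\phi\in V$ has $\Pr_{x\sim\mathcal D_\sigma}(\langle\phi,x\rangle\le0)<\rho$. As $w$ is symmetric and $\rho<1/2$, we have $\langle\phi,\sigma\rangle>0$. Rescale so that $ad^{-1/p}\langle\phi,\sigma\rangle=1$. Then (11) holds, and
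$$1\le10\,C_p\,a\,n\,(s_0/d)^{1/p}=10\,C_p\,a\,n\,m^{-1/p}\le10\,C_pc_p .$$
This is false for small $c_p$. So every linear classifier on the projected distribution has error at least $\rho$.

By Lemma 13, $R$ separates $m$ samples from $\mathcal D_\sigma$ with probability at most $0.1+e^{-3n}<1/2$, over $\sigma$ and the samples. This holds for every fixed $R$. Averaging over any distribution of $R$ gives a fixed dataset that is separated with probability below $1/2$. ∎

## 6. Conclusion

We have shown that margin preservation under random projection is governed by linear embeddings into $L_r$. Stable projections turn an embedding with $r>1$ into a margin-preserving map, for binary and multiclass problems alike. Conversely, any projection that saves a single dimension yields an embedding into $L_r$ for every $r<1$. The logarithmic bound of Shi et al. (2012) extends, up to powers of the logarithm, to exactly those spaces that embed well into $L_{2-\delta}$.

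Some gaps remain. Theorem 7 leaves a factor of 2 when $p(X)=1$ and a factor $m^{o(1)}$ when $1<p(X)<2$, although the latter disappears for $\ell_p$. When $p(X)=2$, the bounds in (5) identify the polylogarithmic spaces but need not match in general. Finally, our lower bounds concern linear maps followed by linear classifiers, and do not apply to nonlinear feature maps.
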